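# Links Among Neighbors and the Limits of Normal Approximation in Large Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Moon prove a central limit theorem for sparse pairwise stable networks. They require decentralized equilibrium selection and, roughly, that each agent expects $\lambda<1$ potential links that respond to the rest of the network. Their model lets the surplus of a link depend on links among the neighbors of its endpoints. We show that in this generality no bound on $\lambda$ alone yields even a law of large numbers, whether the equilibrium is unique or is reached by simultaneous best responses from the empty network. One must also control the expected number $\Delta$ of an agent's links that form regardless of the network. Under a corrected selection condition covering both cases, and their moment and nondegeneracy conditions, we prove a central limit theorem when $\lambda+\lambda(1+\lambda)\Delta<1$. For positions of any dimension $d\ge2$ this is sharp as $\Delta\to\infty$: the largest $\lambda$ that guarantees a law of large numbers for average degree is $(1+o(1))/\Delta$. In dimension three, we construct models with a unique equilibrium and an arbitrarily small interaction coefficient in which one agent's type shifts average degree by a nonvanishing amount.

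## 1 Introduction

Inference from a single network requires that distant parts of the network be nearly independent. Strategic interactions threaten this, since a change in one link can set off a chain of responses. Leung and Moon (2026), henceforth LM, building on Leung (2019), control such chains by separating two kinds of potential links. A robust link forms whatever others do, while a non-robust link can go either way. Their central limit theorem (CLT) asks that the network of non-robust links be subcritical and that equilibria be selected separately around each of its components. Robust links are treated as insulation between components, so their expected number per agent can be any constant.

We ask how far this reasoning extends. LM allow the surplus of a pair to depend on the entire subnetwork formed by the pair and its neighbors. This admits preferences over local clustering, over the number of distinct friends of friends (de Paula et al., 2018), and over four-cycles, a standard ingredient of statistical network models (Pattison and Robins, 2002; Snijders et al., 2006). Under such preferences robust links transmit dependence, because they let a pair observe non-robust links in other components.

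We determine the consequences in terms of the maximal expected non-robust degree $\lambda$ and robust degree $\Delta$. First, we reformulate decentralized selection and prove a CLT when $\lambda+\lambda(1+\lambda)\Delta<1$, under LM's moment and nondegeneracy conditions.

Second, we show that the constant one cannot be raised in any dimension $d\ge2$. For any $y>1$ and all small $\lambda$, best-response dynamics can violate the law of large numbers (LLN) with $\lambda\Delta$ approximately $y$. The critical value of $\lambda$ is therefore asymptotic to $1/\Delta$.

Third, we show that the failure needs neither multiple equilibria nor covariates that depend on position. For $d=3$ we construct models with a unique equilibrium in which LM's measure of interaction strength is arbitrarily small. Average degree nevertheless falls in one of two separated ranges, each with probability nearly one half.

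These examples do not contradict LM's CLT as formally stated, because they violate its selection assumption. They do refute LM's Proposition 1 as stated, and the claims that the selection assumption follows from uniqueness or from best-response dynamics. The mechanism we study is absent from LM's parametric examples, in which a pair responds only to links incident to it.

Other recent work takes different routes. Menzel (2021) obtains normal approximations without restricting interaction strength, in a model where distance does not dominate payoffs. Gao and Li (2026) give finite-sample inference on structural parameters without restricting dependence. We are not aware of an earlier threshold or counterexample for externalities among neighbors in LM's framework. Sources for our techniques are discussed in §4.4.

Section 2 sets up the model, §3 gives the CLT, and §4 gives the two constructions. Section 5 concludes, and the theorems are proved in the appendices. Throughout, $\mathcal N_A(i,K)$ is the set of nodes within path distance $K$ of $i$ in a network $A$, including $i$. The subnetwork of $A$ on $H$ is $A_H$.

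## 2 Model

Nodes $1,\dots,n$ have i.i.d. types $T_i=(X_i,Z_i)$. The position $X_i\in\mathbb R^d$ has bounded support and a density bounded by $\bar f$, and $Z_i$ may depend on $X_i$. Pairs have i.i.d. shocks $\zeta_{ij}=\zeta_{ji}$, independent of types. For a constant $\kappa>0$, put

$$r_n=(\kappa/n)^{1/d},\qquad x_i=X_i/r_n,\qquad \delta_{ij}=\|x_i-x_j\|.$$

An undirected network $A$ is *pairwise stable*, or an *equilibrium*, if

$$A_{ij}=\mathbf 1\{V(\delta_{ij},S_{ij},Z_i,Z_j,\zeta_{ij})>0\}\quad\text{for all }i\ne j,$$

where the statistic $S_{ij}$ depends on $A$.

### 2.1 Externalities and Network Moments

The next two assumptions collect LM's Assumptions 1–4 and 6.

**Assumption 1 (Model).**

(a) $\bar V(\delta,\zeta)=\sup_{s,z,z'}V(\delta,s,z,z',\zeta)$ is increasing and invertible in $\zeta$, and $\mathbf P(\bar V(\delta,\zeta_{12})\ge0)\le Ce^{-c\delta}$ for some $C,c>0$.

(b) $S_{ij}$ is a label-free function of $A_H$ and $(x_k,Z_k)_{k\in H}$, where $H=\mathcal N_A(i,1)\cup\mathcal N_A(j,1)$.

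(c) On every finite node set $H$, an equilibrium $A(H)$ is selected as a function of the scaled types and shocks in $H$. The rule commutes with relabeling and is unaffected by a common shift of the $x_i$.

**Assumption 2 (Node Statistics).** For some $K$, the statistic $\psi_i$ is a label-free, shift-invariant function of the primitives and subnetwork on $\mathcal N_A(i,K)$. Its moments of some order $p>2$ are uniformly bounded in the sense of LM's Assumption 6(a).

Connected subnetwork counts satisfy Assumption 2 (LM, Proposition A.1). Our negative results concern the simplest one, average degree $\hat d_n=n^{-1}\sum_{i,j}A_{ij}$. We say that *the LLN holds* if $\hat d_n-c_n\to0$ in probability for some constants $c_n$.

**Example 1 (Short Paths).** Let $S_{ij}$ indicate that $i$ and $j$ are joined by a path of length two or three. This satisfies Assumption 1(b). LM's running example allows only length two.

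### 2.2 Strength of Interactions

Following LM, define

$$\Pi_{ij}=\mathbf 1\{\inf_sV(\delta_{ij},s,Z_i,Z_j,\zeta_{ij})>0\},\qquad M_{ij}=\mathbf 1\{\sup_sV(\delta_{ij},s,Z_i,Z_j,\zeta_{ij})>0\},$$

and $D=M-\Pi$. A pair is *robust* if $\Pi_{ij}=1$ and *non-robust* if $D_{ij}=1$. Every equilibrium lies between $\Pi$ and $M$. Set

$$\lambda=\sup_{n,\tau}\,n\mathbf E[D_{12}\mid T_1=\tau],\qquad \Delta=\sup_{n,\tau}\,n\mathbf E[\Pi_{12}\mid T_1=\tau].$$

LM use a mixed-norm variant of $\lambda$. Let $p(x,z;x',z')$ be the probability that a pair with these scaled types is non-robust. When $Z_i$ is independent of $X_i$ with law $\Phi^*$, their Assumption 7 is satisfied if

$$\|h^*\|_{\mathbf m}=\sup_x\|h^*(x,\cdot)\|_{L^2(\Phi^*)}<1,\qquad h^*(x,z)=\kappa\bar f\int\|p(x,z;x',\cdot)\|_{L^2(\Phi^*)}\,dx'.$$

Their Assumption 9 is satisfied if the limiting expected non-robust degree is bounded away from zero across types.

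LM's *strategic neighborhood* of a node is its component in $D$ together with all robust neighbors of that component. Their Proposition 1 asserts that the equilibria on a strategic neighborhood, taken in isolation, are exactly the restrictions of the equilibria on all nodes. Their Assumption 8 requires the selected equilibria to agree in the same way. Both can fail under Assumption 1(b).

**Example 2.** Take six nodes with robust links $13,24,35,46,56$, non-robust pairs $12,34$, and no other links in $M$. Suppose a non-robust pair links exactly when the statistic of Example 1 equals one.

The equilibrium is unique: $34$ forms because of the path $3,5,6,4$, and then $12$ forms because of $1,3,4,2$. The strategic neighborhood of node 1 is $\{1,2,3,4\}$. In isolation it has a second equilibrium in which $12$ and $34$ are both absent, and best responses from the empty network select that one.

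## 3 Stabilization

### 3.1 Clusters

Say that two non-robust pairs *interact* if they share a node, or if they are disjoint and joined by at least two robust links. A *cluster* is a connected component of this relation. For a cluster $\mathcal C$, let $\mathcal C^+$ consist of the nodes of its pairs and their neighbors in $M$. If $H\supseteq\mathcal C^+$, then $\mathcal C$ is also a cluster of the model on $H$, with the same $\mathcal C^+$.

**Assumption 3 (Selection by Clusters).** For every finite node set $H$ and every cluster $\mathcal C$ of the model on $H$, the networks $A(H)$ and $A(\mathcal C^+)$ agree on the pairs in $\mathcal C$.

**Proposition 1.** *Under Assumption 1, Assumption 3 holds if the equilibrium is unique on every node set. It also holds if $A(H)$ is always the limit of simultaneous best responses from the empty network.*

*Proof.* Let $ij\in\mathcal C$. In any subnetwork of $M$, the statistic $S_{ij}$ depends only on the nodes of $\mathcal N_M(i,1)\cup\mathcal N_M(j,1)\subseteq\mathcal C^+$ and the pairs among them.

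Any non-robust pair $kl$ in this set belongs to $\mathcal C$. This is clear if it meets $\{i,j\}$. Otherwise each of $k,l$ has an $M$-link to $\{i,j\}$. If both links are robust, then $kl$ interacts with $ij$. If one is non-robust, that link interacts with both $ij$ and $kl$.

So the best-response equations split into one closed system per cluster, and the system for $\mathcal C$ is the same on $H$ as on $\mathcal C^+$. If the equilibrium is unique, each system has one solution. Under best-response dynamics, the iterates on $\mathcal C$ agree by induction. ∎

### 3.2 CLT

Let $\Sigma_n=n^{-1}\mathrm{Var}(\sum_i\psi_i)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and*

$$\lambda+\lambda(1+\lambda)\Delta<1.\tag{1}$$

*Then $\Sigma_n$ is bounded. If its smallest eigenvalue has positive limit inferior, then*

$$\Sigma_n^{-1/2}\,n^{-1/2}\sum_{i=1}^n(\psi_i-\mathbf E\psi_i)\ \xrightarrow{d}\ \mathcal N(0,I).$$

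*Proof.* See Appendix A. ∎

When $\Delta=0$, condition (1) is the familiar $\lambda<1$. The next section shows that the extra term is needed.

## 4 Failure of the Law of Large Numbers

In both constructions $\zeta_{ij}$ is uniform on $(0,1)$ and $V=P_{ij}+\zeta_{ij}-1$. Here $P_{ij}\in[0,1]$ is a function of $(\delta_{ij},S_{ij},Z_i,Z_j)$ that vanishes for large $\delta_{ij}$, so Assumption 1(a) holds. There are two groups, and only links between groups are strategic.

### 4.1 The Sharp Threshold

**Theorem 2.** *Let $d\ge2$ and $y>1$. For every sufficiently small $a>0$ there is a model satisfying Assumptions 1 and 3, with*

$$\lambda\le a,\qquad \Delta\le y/a+a,$$

*in which the LLN fails. The statistic is that of Example 1, $V$ is nondecreasing in it, and the network is the limit of simultaneous best responses from the empty network.*

*Proof.* See Appendix B. ∎

Let $\lambda^*(\bar\Delta)$ be the supremum of those $a$ for which the LLN holds in every $d$-dimensional model satisfying Assumptions 1 and 3 with $\lambda\le a$ and $\Delta\le\bar\Delta$.

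**Corollary 1.** *For every $d\ge2$,*

$$\frac1{\bar\Delta+2}\ \le\ \lambda^*(\bar\Delta)\ \le\ \frac{1+o(1)}{\bar\Delta}\qquad\text{as }\bar\Delta\to\infty.$$

*Proof.* If $\lambda\le1/(\bar\Delta+2)$, then (1) holds, and Theorem 1 gives $\mathrm{Var}(\hat d_n)=O(1/n)$. For the upper bound, apply Theorem 2 with $a=y/(\bar\Delta-1)$ for each fixed $y>1$. ∎

### 4.2 A Unique Equilibrium

The model of Theorem 2 has multiple equilibria and uses a covariate that depends on position. The next model has neither feature.

Let $d=3$ with the maximum norm. Write coordinates as superscripts and put $t(x)=x^1+x^2+x^3$. Positions are uniform on the simplex $\{x\ge0:t(x)\le1\}$, and nodes with smaller $t$ are more *senior*. Each node has a group and an attitude $Y_i$, which are independent fair bits, independent of position.

Fix $\mu\in(0,1]$ and $\nu\ge1$. Put $\gamma=\nu/\mu$ and $\kappa=\gamma/3$, so that each group has density $\gamma$ in scaled space. Define $\rho$ by $\gamma(2\rho)^3=\mu$, and note that $\rho\le\nu^{-1/3}/2$.

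Members of the same group link if and only if $\delta_{ij}\le16$. A pair from different groups is *eligible* if $\delta_{ij}\le\rho$, and otherwise never links. We write an eligible pair as $(i,j)$ with $i$ in group 0, and call $x_i$ its *location*. Away from the boundary, a node expects $\mu$ eligible partners and locations have density $\nu$.

Let $W_1,W_2,W_3$ be the cubes of side $1/15$ centered at

$$(3,-2,-2),\qquad(-2,3,-2),\qquad(-2,-2,3).$$

Call them *windows*. Let $W$ be their union and $\omega=15^{-3}$ the volume of each. A *precedent* for $(i,j)$ is an eligible pair $(k,l)$ with $A_{ik}=A_{jl}=1$ and $x_k-x_i\in W$. The statistic is defined as follows.

- If $(i,j)$ has at least $\nu\omega/2$ precedents, $S_{ij}$ is the fraction of them that are linked.
- Otherwise $S_{ij}$ is the attitude of the most senior node among $i$, $j$, and their same-group neighbors. In a tie, take the largest attitude.

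For eligible pairs, $P_{ij}=G(S_{ij})$. We require that $G\colon[0,1]\to[0,1]$ be nondecreasing and that, for some $0<u_0<u_1<1$,

$$\tfrac23G(u_1)+\tfrac13G(0)>u_1,\qquad \tfrac23G(u_0)+\tfrac13G(1)<u_0.\tag{2}$$

**Example 3.** Let $G(s)=\Phi(\theta_1+\theta_2\mathbf 1\{s>1/2\})$, with $\Phi$ the normal distribution function. This is equivalent to a linear surplus with a binary statistic and a normal shock. Condition (2) holds on an open set of parameters containing the whole ray $\theta_1=-\theta_2/2$, $\theta_2>0$. In particular, the interaction coefficient $\theta_2$ can be arbitrarily small.

Let $Y^*$ be the attitude of the most senior of all $n$ nodes.

**Theorem 3.** *Let $G$ satisfy (2) and let $\varepsilon\in(0,1)$. There is $\nu_0$ such that the following hold for all $\nu\ge\nu_0$ and $\mu\in(0,1]$.*

*(a) The equilibrium is unique on every node set. Assumptions 1 and 3 and LM's Assumption 9 hold, and*

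$$\|h^*\|_{\mathbf m}=\sqrt2\,\mu\,(G(1)-G(0)).$$

*(b) With $d_0=32^3\gamma$,*

$$\liminf_n\mathbf P(\hat d_n>d_0+\mu u_1\mid Y^*=1)\ge1-\varepsilon,\qquad \liminf_n\mathbf P(\hat d_n<d_0+\mu u_0\mid Y^*=0)\ge1-\varepsilon.$$

*(c) The LLN fails, and no deterministic centering and scaling makes $\hat d_n$ asymptotically standard normal.*

*Proof.* See Appendix C. ∎

Thus LM's Assumption 8 cannot be replaced by uniqueness, even if their bound $\|h^*\|_{\mathbf m}<1$ is tightened to any positive constant. That assumption is meant to prevent the population from coordinating on one agent's type. Here the population does so although only $O_p(1)$ agents observe the type. We have not optimized $\nu_0$, and the value our proof gives is very large.

### 4.3 Method of Proof

**Theorems 1 and 2.** The two nodes of a non-robust pair have about $2\Delta$ robust neighbors, each in about $\lambda$ non-robust pairs. An interaction uses two robust links, so the pair interacts with at most about $\lambda\Delta$ disjoint pairs. Theorem 1 turns this count into a tail bound. Theorem 2 attains the count by making the members of a non-robust pair nearly identical apart from their group. A single link between the groups then starts a cascade, and we arrange that such a link exists with probability bounded away from zero and one.

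**Theorem 3.** Pairs near the origin tend to follow $Y^*$, and later pairs tend to follow the majority of three windows. Random fluctuations create regions that disagree with $Y^*$ at a positive rate, so we must show that these die out. A disagreeing pair can be traced backward along three diverging paths. The paths can be tied together only by many local fluctuations, which makes the configuration unlikely. At the faces of the simplex the paths stop diverging, and we treat separately the case in which all three reach a face.

### 4.4 Related Literature

Theorem 1 applies LM's abstract CLT and follows their strategy of bounding a radius of stabilization. The interaction relation is a version of the four-cycle dependence of Pattison and Robins (2002). Theorem 2 combines known facts on continuum percolation with the idea of a global cascade from a small seed (Watts, 2002).

The error correction in Theorem 3 is that of Toom (1980). Lemma C.3 adapts the contour argument presented by Gács (2021) to random locations and free boundaries; see also Swart et al. (2022). Makur et al. (2022) proposed using Toom's rule to broadcast a bit from the corner of a three-dimensional grid. Our rule differs from theirs, and we make no claim about their problem.

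## 5 Conclusion

When agents respond to links among their neighbors, weak dependence is governed by the product of the non-robust and robust degrees. Under selection by clusters and $d\ge2$, the critical product tends to one as the robust degree grows. Links that are not themselves strategic must therefore enter any general check of weak dependence for such specifications.

Two questions remain open. We have not determined $\lambda^*(\bar\Delta)$ exactly at finite $\bar\Delta$. Among models with a unique equilibrium and $d=3$, Theorems 1 and 3 (letting $\mu\to0$) show that the threshold still has order $1/\bar\Delta$, but they do not identify the constant.

## Appendix A. Proof of Theorem 1

Let $R_1$ be the least integer such that $\psi_1$ is unchanged when the model is restricted to the nodes in any region containing the ball of radius $R_1$ about $x_1$.

We use LM's Theorem 1 in the following form. Under Assumptions 1(c) and 2, the conclusions of our theorem hold if, for some $\epsilon>0$, $R_1$ has an exponential tail uniformly over large $n$ and over the following samples. The types of nodes $1,\dots,k$, with $k\le4$, are fixed arbitrarily. The number of further, random nodes is either Poisson$(n)$ or a constant in $((1-\epsilon)n,(1+\epsilon)n)$.

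**Step 1: Localization.** Let $J$ be the union of $\mathcal N_M(1,K)$ and the sets $\mathcal C^+$, over clusters with a node in $\mathcal N_M(1,K)$. If $H\supseteq J$, Assumption 3 shows that $A(H)$ agrees with $A$ on $\mathcal N_M(1,K)$. Both are subnetworks of $M$, so they give the same $\psi_1$. Hence $R_1\le1+\max_{j\in J}\delta_{1j}$.

**Step 2: Routes.** An *item* is a single node or a non-robust pair. Consider sequences of items starting at $\{1\}$ in which:

- consecutive pairs interact;
- any other consecutive items share a node or are joined by an $M$-link;
- at most $K+2$ steps involve a single-node item.

Every $j\in J$ lies in the last item of such a sequence. In a shortest one, the items are distinct and nonconsecutive items are disjoint. Indeed, if two nonconsecutive items meet, deleting those between them preserves all three properties. Call a sequence with these additional properties a *route*.

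**Step 3: Weights.** For $\alpha\in(0,c)$, put $\tilde D_{uv}=D_{uv}e^{\alpha\delta_{uv}}$, and define $\tilde\Pi$ and $\tilde M$ likewise. By Assumption 1(a), $\mathbf E[\tilde M_{uv}\mid T_u,T_v]\le C$. The exponential factor raises the expected degrees by at most

$$\kappa\bar f\int Ce^{-c\|u\|}(e^{\alpha\|u\|}-1)\,du,$$

which tends to zero with $\alpha$. We can therefore fix $\alpha,\epsilon>0$ and $\lambda',\Delta'$ satisfying (1) such that

$$(1+\epsilon)n\,\mathbf E[\tilde D_{12}\mid T_1]\le\lambda',\qquad(1+\epsilon)n\,\mathbf E[\tilde\Pi_{12}\mid T_1]\le\Delta'.$$

Give a *pivot* from $uv$ to $vw$ the weight $\tilde D_{vw}$. Give a *jump* from $uv$ to a disjoint pair $kl$ the weight

$$\tfrac12(\tilde\Pi_{uk}+\tilde\Pi_{ul}+\tilde\Pi_{vk}+\tilde\Pi_{vl})\,\tilde D_{kl}.$$

For any other step, consider the boundedly many ways to attach its new nodes, one after another, to the preceding item or to a node already attached. Its weight is the sum of the corresponding products of $\tilde M$, or one if there is no new node.

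A jump between interacting pairs has at least two nonzero terms in parentheses. So by the triangle inequality, the product of weights along a route is at least $e^{\alpha\delta_{1j}}$ for each $j$ in its last item.

**Step 4: Expectation.** Sum this product over all sequences of node sets with the intersection pattern of a route. Each weight involves only pairs containing a node that is new at that step, so we can integrate the steps in reverse order. Each new random node contributes at most $(1+\epsilon)n$ choices of label. For a Poisson sample this holds in expectation, since its $j$th factorial moment is $n^j$.

A jump to two random nodes contributes at most $\frac12\cdot2\Delta'\lambda'=\lambda'\Delta'$. A pivot to a random node contributes at most $2\lambda'$. Directly after another pivot it contributes at most $\lambda'$, because nonconsecutive items are disjoint. Runs of such steps are therefore bounded by powers of

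$$Q=\begin{pmatrix}\lambda'&\lambda'\Delta'\\2\lambda'&\lambda'\Delta'\end{pmatrix}.$$

For $v=(1,1+\lambda')^\top$, condition (1) gives $Qv<v$ in both coordinates. Hence $\Lambda=\sum_{m\ge0}\|Q^m\mathbf 1\|_\infty$ is finite.

The remaining steps involve a single-node item or introduce a node of fixed type. There are at most $K+5$ of them, and each contributes at most a constant $B$. Thus

$$\mathbf E\,e^{\alpha(R_1-1)}\le\sum_{j=0}^{K+5}B^j\Lambda^{j+1}$$

uniformly, and Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use three known facts. In the first two, the points of a homogeneous Poisson process in $\mathbb R^{d'}$ are joined when they lie within a fixed distance, which is at most one.

**(F1)** The critical mean degree $y_c(d')$ for an infinite component tends to one as $d'\to\infty$ (Penrose, 1996).

**(F2)** Call a cube of side $2\ell$ *good* if the graph on its points has a component coming within distance one of every face, and no other component has maximum-norm diameter above $\ell/2$. If the mean degree exceeds $y_c(d')$, the cube is good with probability tending to one as $\ell\to\infty$ (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10).

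**(F3)** For $d\ge2$ there is $p_d<1$ with the following property. Suppose the sites of a cube in $\mathbb Z^d$ centered at the origin are each open with probability at least $p_d$, and sets of sites at maximum-norm distance at least three are independent. Then, with probability at least $1/2$, the open component of the origin contains at least half the sites. This is the standard Peierls estimate for high-density percolation, combined with the domination theorem of Liggett et al. (1997).

**Step 1: The model.** By (F1), choose $d'>d$ and $\eta\in(0,1/2)$ with $(1-\eta)^{d'+2}y>y_c(d')$. Let $b$ be the volume of the Euclidean unit ball in $\mathbb R^{d'}$. By (F2), choose $\ell\ge10$ so that, at intensity $(1-\eta)^2y/b$ and connection distance $1-\eta$, a cube is good with probability above $p_d$.

Positions are uniform on $[-1/2,1/2]^d$, with the Euclidean norm. The covariate $Z_i$ consists of an independent fair group label, an independent taste $U_i$ uniform on $[-\ell,\ell]^{d'-d}$, and the orthant containing $X_i$. Put $\xi_i=(x_i,U_i)$, so that $\|\xi_i-\xi_j\|$ is a function of $(\delta_{ij},Z_i,Z_j)$. Choose $\kappa$ so that the points $\xi_i$ of each group have density $\gamma=y/(ab)$. Define $\rho$ by $\gamma b\rho^{d'}=a$, and take $a$ small enough that $2\rho<\eta$.

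Within a group, $P_{ij}=\mathbf 1\{\|\xi_i-\xi_j\|\le1\}$. A pair from different groups is *eligible* if $\|\xi_i-\xi_j\|\le\rho$. An eligible pair is a *bridge* if one member lies in the positive orthant and the other in the negative orthant. Bridges have $P_{ij}=1$, other eligible pairs have $P_{ij}=S_{ij}$, and all remaining pairs have $P_{ij}=0$.

Then $\lambda\le a$ and $\Delta\le\gamma b+a=y/a+a$. Since $S_{ij}$ is nondecreasing in $A$, best responses from the empty network increase to an equilibrium, and adding nodes can only add links. Assumption 1 holds, and Proposition 1 gives Assumption 3.

The within-group part of $\hat d_n$ has variance $O(1/n)$. It remains to show that the number of links between groups is zero with probability bounded below, and of order $n$ with probability bounded below.

**Step 2: No cascade.** Both members of a bridge satisfy $\|x_i\|\le\rho$. With probability tending to a positive constant there is no such node. Then no link between groups ever forms, since a path between the groups would already have to contain one.

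**Step 3: Percolation.** By monotonicity we may keep only the first $N\sim\text{Poisson}((1-\eta)n)$ nodes, because $\mathbf P(N>n)\to0$. The groups are then independent Poisson processes. Call a member of group 0 an *anchor* if it has an eligible partner, and join anchors whose points $\xi_i$ are within distance $1-\eta$. Consider the blocks

$$B_z=(\ell z,0)+[-\ell,\ell]^{d'},\qquad z\in\mathbb Z^d,\quad\|z\|_\infty\le1/(4\ell r_n).$$

Given group 1, the anchors are Poisson with intensity $(1-\eta)\gamma$ on the union $\mathcal U$ of the $\rho$-balls about group 1. Let $B$ be a box inside a block. As $a\to0$, the mean of $(1-\eta)\gamma|\mathcal U\cap B|$ tends to $(1-\eta)^2(y/b)|B|$. One additional point changes this quantity by at most $a$, so its variance is $O(\gamma a^2)=O(a)$ by the Poincaré inequality (Last and Penrose, 2017).

The anchors in a block therefore converge in law, as $a\to0$, to the Poisson process used to choose $\ell$. For large $n$ their law does not depend on $n$ or, up to translation, on the block. Under the limit law, goodness is almost surely unaffected by small movements of the points. So for small $a$, each block is good with probability above $p_d$. Families of blocks whose indices are at distance at least three are independent.

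Suppose two blocks with nearest-neighbor indices are good. The crossing component of the first contains a path inside their overlap of diameter at least $\ell-2>\ell/2$. This path must belong to the crossing component of the second.

There are of order $n$ blocks, and each point lies in at most $3^d$ of them. By (F3), there is $c_1>0$ such that the following event $E_1$ has probability at least $1/2$: some component of anchors meets $B_0$ and has at least $c_1n$ members.

**Step 4: Cascade.** Partition $B_0$ into equal cubes of diameter below $1/4$. Let $E_2$ be the event that each contains an anchor and that a bridge exists. Its probability is a constant $c_2>0$ for large $n$. Both $E_1$ and $E_2$ are preserved by adding nodes, so the Harris–FKG inequality (Last and Penrose, 2017) gives $\mathbf P(E_1\cap E_2)\ge c_2/2$. On this event, the anchor of the bridge lies in a component of at least $c_1n$ anchors.

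Suppose anchor $i$ is linked to an eligible partner $j$. Let $k$ be an anchor joined to $i$, with eligible partner $l$. Then $A_{ki}=1$. Moreover $\|\xi_l-\xi_j\|\le1-\eta+2\rho<1$, so either $l=j$ or $A_{jl}=1$. In both cases $S_{kl}=1$, and hence $A_{kl}=1$. Starting from the bridge, every anchor in the component therefore has a link to the other group. ∎

## Appendix C. Proof of Theorem 3

### C.1 Part (a)

Links of ineligible pairs are the same in every equilibrium. Given them, the precedents of $(i,j)$ are exactly the eligible pairs located in $x_i+W$, since the distances involved are below 16. As $t\in[-1.1,-0.9]$ on $W$, precedents are strictly more senior. The eligible links are thus uniquely determined in order of seniority.

Assumption 1 holds by construction, and Assumption 3 follows from Proposition 1. Put $g=G(1)-G(0)$, which is positive by (2). An eligible pair is non-robust with probability $g$, and $\kappa\bar f=2\gamma$. Therefore

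$$h^*\equiv2\gamma(2\rho)^3g/\sqrt2=\sqrt2\,\mu g.$$

By convexity, for large $n$ a $\rho$-ball centered in the scaled simplex meets it in volume at least $\rho^3/6$. Every type then has expected non-robust degree at least $\mu g/48$, which gives LM's Assumption 9.

### C.2 Tracing Disagreement Backward

It suffices to prove the first inequality of (b). The second follows by exchanging links and non-links among eligible pairs, which replaces $G(s),u_1,Y,\zeta$ by $1-G(1-s),1-u_0,1-Y,1-\zeta$. So assume $Y^*=1$, and fix $\eta>0$ with

$$96\eta/\omega<\tfrac23G(u_1)+\tfrac13G(0)-u_1.\tag{3}$$

Write $L=1/r_n$. We work throughout within a bounded distance of $\{x\ge0:t(x)\le(1-\eta)L\}$, and take $n$ large.

A *cell* is a unit lattice cube in the positive orthant. It is *regular* if, for every box $B$ in it and every $q\in[0,1]$, the number of eligible pairs located in $B$ with $\zeta>1-q$ is within $\eta\nu$ of $\nu q|B|$. An eligible pair is *low* if $S_{ij}<u_1$. Let $E$ be the set of points with at least two coordinates below $2.5$, a neighborhood of the axes.

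**Lemma C.1.** *Suppose a low pair is located at $x\notin E$ and all cells within distance 20 of $x$ are regular. Then $t(x)>15$. For each $s\in\{1,2,3\}$, some low pair is located at a point $y\in(x+W)\setminus E$ with*

$$y^s\le\max\{x^s-1.9,\ 9\}.$$

*Proof.* Consider any eligible pair whose windows meet only regular cells. Let $a_j$ be the volume of its $j$th window inside the orthant. Let $N_j(q)$ count its precedents in that window with $\zeta>1-q$, and put $N=\sum_jN_j(1)$. A window meets at most eight cells, so $|N_j(q)-\nu qa_j|\le8\eta\nu$. If $N\ge\nu\omega/2$, it follows that

$$\frac1N\sum_jN_j(q_j)\ \ge\ \frac{\sum_jq_ja_j}{\sum_ja_j}-\frac{96\eta}{\omega}\qquad\text{for all }q_1,q_2,q_3\in[0,1].\tag{4}$$

Precedents with $\zeta>1-G(0)$ are linked. So are those with $\zeta>1-G(u_1)$ that are not low.

Suppose $t(x)\le15$. Then all cells meeting $\{t\le15\}$ are regular. Take the most senior low pair. Both of its members are within distance 16 of the most senior node, so the rule based on attitudes would give it the statistic $Y^*=1$. Hence it has $N\ge\nu\omega/2$ precedents, none of them low. Taking $q_j=G(u_1)$ in (4) and using (3) shows that it is not low, a contradiction.

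So $t(x)>15$, and some coordinate $x^s$ is at least 5. Fix any such $s$. Let $\alpha_k$ be the fraction of the interval $x^k-2+[-1/30,1/30]$ that is nonnegative. Then $a_j=\omega\prod_{k\ne j}\alpha_k$.

Since $x\notin E$, at most one $\alpha_k$ is below one. Thus $\sum_ja_j\ge\omega$ and $N\ge\nu(\omega-24\eta)\ge\nu\omega/2$. Since $\alpha_s=1$, the volume $a_s$ is the smallest of the three, so it is at most a third of the total.

If neither of the other two windows contained a low pair, we could take $q_s=G(0)$ and $q_j=G(u_1)$ for $j\ne s$. Then (3) and (4) would show that the pair at $x$ is not low. Hence some low pair is located at $y\in x+W_j$ with $j\ne s$. It satisfies $y^s\le x^s-1.9$. Also $y^s,y^j\ge3-1/30$, so $y\notin E$.

For an index whose coordinate of $x$ is below 5, the same $y$ works, because its corresponding coordinate is below 9. ∎

A *site of level $k$* is a point $z\in\mathbb Z_+^3$ with $t(z)=100k\le(1-\eta)L$. A site is *low* if it is within distance 2 of a low pair located outside $E$. It is *faulty* if an irregular cell lies within distance 500.

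**Lemma C.2.** *(i) If a low pair is located at $x\notin E$ with $t(x)\le(1-\eta)L$, and all cells within distance 400 are regular, then a low site lies within distance 400 of $x$.*

*(ii) A low site $z$ that is not faulty has level $k\ge1$. For each $s$ there is a low site $e_s(z)$ of level $k-1$, within distance 500 of $z$, such that*

$$e_s(z)^s\le\max\{z^s-150,\ 11\}.\tag{5}$$

*Proof.* Start from a low pair at $x\notin E$ with all cells within distance 400 regular. Let $k'\ge0$ satisfy $0<t(x)-100k'\le106$. Apply Lemma C.1 repeatedly with the same $s$ until $t\le100k'$. This takes at most 118 steps and moves less than 360, so the lemma applies at every step. It takes at least $(t(x)-100k')/1.1$ steps. The final location $y$ therefore satisfies

$$100k'-1.1<t(y)\le100k',\qquad y^s\le\max\{x^s-1.7(t(x)-100k'),\ 9\}.$$

Rounding its coordinates down and adding at most 2 to each gives a low site of level $k'$ within distance 2 of $y$. This proves (i).

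For (ii), take $x$ within distance 2 of $z$. Then $|t(x)-100k|\le6$ and $t(x)>15$, so $k\ge1$. Use $k'=k-1$, for which $t(x)-100k'\ge94$. ∎

### C.3 The Contour Bound

Let $\mathcal G_k$ be the graph on low sites of level at most $k$ that joins each non-faulty $z$ to $e_1(z),e_2(z),e_3(z)$. A *triple* of level $k$ is a list $(z_1,z_2,z_3)$ of level-$k$ sites, not necessarily distinct, in one component of $\mathcal G_k$. Its *span* is

$$\sigma=100k-z_1^1-z_2^2-z_3^3.$$

It is *pinned* if $z_s^s\le161$ for all $s$. Call a set of sites *chained* if it is connected when sites within distance 1000 are joined.

**Lemma C.3.** *Suppose no triple of level below $k$ is pinned. Then each triple of level $k$ is contained in a chained subset $\Gamma$ of its component, having $m\ge1$ faulty sites, such that*

$$|\Gamma|+\sigma\le1001(m-1)+1+136\cdot\mathbf 1\{\text{the triple is pinned}\}.\tag{6}$$

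*Proof.* We use induction on $k$. A faulty site of level $k$ is isolated in $\mathcal G_k$. If the triple contains one, its three sites coincide, $\sigma=0$, and that site alone serves as $\Gamma$. This covers $k=0$.

Otherwise put $y_s=e_s(z_s)$ and $\sigma'=100(k-1)-\sum_sy_s^s$. By (5), $\sigma'\ge\sigma-133$ always. If the triple is not pinned, then $\sigma'\ge\sigma-100+150-22\ge\sigma+3$.

Delete the level-$k$ sites from the component. What remains is a union of components of $\mathcal G_{k-1}$, which we call *parts*. A *fork* is a pair of sites $e_a(z),e_b(z)$ for a deleted site $z$. Its two ends are within distance 1000, and the forks connect all the parts. Choose a minimal tree of parts and forks that contains $y_1,y_2,y_3$. Let it have $J$ parts and $J-1$ forks.

For each $s$, direct the tree toward the part containing $y_s$. Assign $y_s$ to that part as its $s$th site. To each other part, assign as its $s$th site its own end of its outgoing fork. Every part now has a triple of level $k-1$, with span $\sigma_j$, say.

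Each fork supplies exactly one $s$th site $w_s$ for each $s$. Two of $w_1,w_2,w_3$ coincide, and the third is within distance 1000 of them. Therefore $\sum_sw_s^s\le100(k-1)+1000$, and

$$\sum_j\sigma_j\ge\sigma'-1000(J-1).$$

None of the new triples is pinned, so induction gives disjoint sets $\Gamma_j$ with $m_j$ faulty sites. Let $\Gamma=\{z_1,z_2,z_3\}\cup\bigcup_j\Gamma_j$ and $m=\sum_jm_j$.

By minimality, each fork of the tree separates two of the $y_s$. It is thus used in both directions, and both of its ends lie in $\Gamma$. Hence $\Gamma$ is chained. Finally,

$$|\Gamma|+\sigma'-3\le\sum_j(|\Gamma_j|+\sigma_j)+1000(J-1)\le1001(m-J)+J+1000(J-1)=1001(m-1)+1.$$

The two lower bounds on $\sigma'$ give (6). ∎

Call a site $z$ *exposed* if, for some $m\ge1$, there is a chained set of at most $1001m$ sites, at least $m$ of them faulty, that contains either $z$ or a site with $t\le1001m$.

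Every low site $z$ is exposed. If no triple is pinned, apply Lemma C.3 to $(z,z,z)$, whose span is zero. Otherwise apply it to a pinned triple of least level $k$. Its span is at least $100k-483$, so (6) gives $|\Gamma|+100k\le1001m$, and every site is exposed.

### C.4 Parts (b) and (c)

Regularity and exposure depend only on positions, groups, and shocks. We first bound their probabilities when the number of nodes is Poisson$(n)$. All limits as $\nu\to\infty$ below are uniform in $\mu$, in large $n$, and in the cell or site.

The count in the definition of regularity has mean $\nu q(|B|+O(\rho))$. Its variance is at most $\nu(1+2\mu)\le3\nu$, with one contribution from identical pairs and two from pairs sharing a node. The count is monotone in $B$ and $q$, so it suffices to control it on a finite grid that depends only on $\eta$. By Chebyshev's inequality, the probability that a cell is irregular tends to zero as $\nu\to\infty$. So does the maximal probability $p$ that a site is faulty.

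Sites more than 1010 apart are faulty independently, and any $m$ sites include $m/C_1$ such sites. In a graph of bounded degree, the number of connected sets through a given vertex grows at most exponentially in their size. Hence there are at most $C_2^m$ choices of the chained set and its $m$ faulty sites in the definition of exposure. Here $C_1$ and $C_2$ are absolute constants. It follows that

$$\mathbf P(z\text{ is exposed})\le\sum_{m\ge1}\big(C_2\,p^{1/C_1}\big)^m\longrightarrow0\qquad\text{as }\nu\to\infty.$$

There are $((1-\eta)^3+o(1))L^3/6$ cells contained in $\{t\le(1-\eta)L\}\setminus E$. Call such a cell *safe* if no irregular cell or exposed site lies within distance 400. Let $F$ be the event that more than a fraction $\eta$ of them are unsafe. By Markov's inequality, $\mathbf P(F)\to0$ as $\nu\to\infty$.

Now return to exactly $n$ nodes. The event $F$ depends only on nodes in $\{t\le(1-\eta/2)L\}$, a region of probability $\pi=(1-\eta/2)^3$. On this region, the likelihood ratio of the $n$-node sample to the Poisson sample is at most

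$$\frac{\max_j\mathbf P(\text{Poisson}(n(1-\pi))=j)}{\mathbf P(\text{Poisson}(n)=n)}\longrightarrow(1-\pi)^{-1/2}.$$

Hence $\limsup_n\mathbf P(F)\le\varepsilon$ in the original model once $\nu\ge\nu_0$. The event $F$ is independent of $Y^*$.

When $Y^*=1$, a safe cell contains no low pair, by Lemma C.2(i) and because low sites are exposed. Being regular, it contains at least $\nu(G(u_1)-\eta)$ linked eligible pairs. Since $\nu L^3/6=n\mu/2$, outside $F$ the links between groups contribute at least

$$\mu(1-\eta)^4(G(u_1)-\eta)-o(1)\ \ge\ \mu(G(u_1)-5\eta)-o(1)$$

to $\hat d_n$. By (3), $G(u_1)-5\eta>u_1$. The contribution of links within groups converges in probability to $d_0$ by Chebyshev's inequality. This proves (b).

Part (b) rules out the LLN. The number of eligible pairs is $n\mu/2+o_p(n)$, so with probability tending to one, $\hat d_n$ lies in a fixed bounded interval. If $(\hat d_n-c_n)/b_n$ were asymptotically standard normal, this would force $b_n\to0$ and hence the LLN. This proves (c). ∎
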